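# The Parallel Complexity of Adaptive SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed versions of adaptive gradient methods match the convergence rate of the serial method, but they compute different iterates. We ask what it costs to compute the iterates of AdaGrad itself, as accurately as a finite-precision serial implementation does. The step sizes depend on the trajectory, and this feedback can amplify perturbations even when every loss is smooth and convex. For $N$ such losses, $B$ step-size accumulators, $m$ machines and $R$ communication rounds, we prove that the optimal time in high dimension is, up to logarithmic factors,
$$\frac Nm+\min\Big\{N,\ \frac{N^{4/3}B^{2/3}}{R}+N^{2/3}B^{1/3}\Big\}.$$
Thus scalar AdaGrad can be run with near-linear work in parallel time $N^{2/3}$ and no faster, while per-coordinate AdaGrad is inherently serial in the worst case. If gradient noise persists and the iterates stay bounded, our algorithm gives a linear speedup on up to $\sqrt N$ machines with polylogarithmically many rounds, for every $B$.

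## 1 Setup

Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth. They need not be random. Partition the coordinates into $B$ blocks, and write $g_i$ for block $i$ of a vector $g$. AdaGrad [1, 2] starts from a point $w_1$ and accumulators $v_{0,i}=v_0$, and computes
$$g_t=\nabla f_t(w_t),\qquad v_{t,i}=v_{t-1,i}+\|g_{t,i}\|^2,\qquad w_{t+1}=w_t-P_tg_t,\tag{1}$$
where $P_t$ multiplies block $i$ by $\eta/\sqrt{v_{t,i}}$. The scalar version has $B=1$ and the per-coordinate version has $B=d$. We assume $v_0\ge\eta^2L^2$, so no step size exceeds $1/L$. Rescaling $w$ by $\eta$ and the losses by $\eta^2L$, we take $\eta=L=1$ and $v_0\ge1$.

For $0<\delta\le1$, a **$\delta$-run** is a sequence $x_1=w_1,x_2,\dots,x_{N+1}$ with
$$\|x_{t+1}-x_t+P_tg_t\|\le\delta\quad\text{for all }t,$$
where $g_t=\nabla f_t(x_t)$ and $P_t$ is computed from these gradients as in (1). This is the kind of guarantee that serial code with rounding provides. It can be checked with one parallel pass and a prefix sum.

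Our goal is to compute a $\delta$-run on $m$ machines with shared storage. In a *round*, each machine reads data written in earlier rounds, computes, and writes. One gradient evaluation, or $\tilde O(d)$ arithmetic operations, costs one unit. *Time* is the sum over rounds of the largest cost on any machine. The notation $\tilde O$ hides powers of logarithms of $N,m,d,1/\delta,v_0$ and $1+\max_t\|\nabla f_t(w_1)\|$.

We determine the optimal worst-case time for every $m$, $R$ and $B$ (Theorem 2). We also give a bound in terms of the behavior of the run (Theorem 1). For scalar AdaGrad on noisy i.i.d. data, it yields time $\tilde O(N/m)$ and $\tilde O(1)$ rounds whenever $m\le\sqrt N$ (Theorem 3).

## 2 Prior Work

Minibatching [3] obtains a linear speedup using polynomially many rounds. Cutkosky and Busa-Fekete [4] reduce this to logarithmically many by giving SVRG gradient estimates [5] to an adaptive online learner. Their learner takes about $\sqrt N$ steps and attains the worst-case rate of an $N$-step serial run. They observe empirically that it also performs like the serial learner on particular datasets. Reproducing the serial run guarantees this on every dataset.

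Other work does try to reproduce a serial computation. SymSGD [6] reproduces SGD to first order. Parareal [7] corrects a cheap serial solver by accurate parallel ones, and multigrid in time has been applied to gradient methods [8]. Picard iteration is used in parallel sampling [9, 10], with a round count that grows linearly in the sum of the step sizes. These results concern prescribed step sizes. We know of no earlier upper or lower bound for reproducing an adaptive method.

**Table 1.** Smooth convex losses with step sizes of order $1/\sqrt t$ and $m\le\sqrt N$, omitting logarithms. The last row assumes the conditions of Theorem 3.

| Method | Reproduces serial run | Adaptive steps | Rounds | Space per machine |
|---|---|---|---|---|
| Minibatch SGD [3] | No | No | $\sqrt N$ | $1$ |
| SVRG OL [4] | No | Yes | $1$ | $1$ |
| Picard iteration, applied to SGD | Yes | No | $\sqrt N$ | $\sqrt N/m$ |
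| **This work** | Yes | Yes | $1$ | $N/m$ |

Our subroutine for prescribed step sizes draws on SVRG and parareal, anytime averaging [11], Katyusha momentum [12], nested variance reduction [13], and diagonal scheduling [10]. Our lower bound hides directions and slows their discovery as in [14, 15]. It rotates a vector by many projections, an idea familiar from the quantum Zeno effect and from [16]. The main new ingredients are a sharp bound on step-size feedback and a construction that uses this feedback as an amplifier.

Section 3 outlines the argument. Section 4 bounds the feedback, Section 5 treats prescribed step sizes, and Section 6 combines them. Section 7 states the resulting complexities. The remaining proofs are in the appendices.

## 3 Overview of Approach

Consider $n$ steps of size about $\ell$, during which the accumulators grow by a factor $1+\gamma$. An error $\varepsilon$ in the iterate can change a step size by a relative amount of about $\varepsilon\sqrt{\gamma\ell}$. The run can then travel a distance $\sqrt{n\gamma}$ with the wrong step size. This suggests that the error returns multiplied by $\gamma\sqrt{n\ell}$. The proof makes this precise in four steps.

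1. We regard AdaGrad as a fixed point of a map on step-size schedules, and show that the map contracts toward it when $\gamma\sqrt{n\ell}$ is small.
2. We evaluate the map in parallel, using a whole trajectory as an SVRG anchor.
3. The accumulators have total logarithmic growth $\tilde O(B)$. We can therefore cut the run into $W$ contracting windows, where $(B/W)\sqrt{N/W}\approx1$. This gives $W\approx N^{1/3}B^{2/3}$.
4. Conversely, each such window can amplify a signal. This lets us chain together about $W$ hard problems.

## 4 Step-Size Feedback

A *window* consists of $n$ consecutive steps, renumbered $1,\dots,n$, with a known starting point $y_1$ and accumulators $v_{0,i}\ge1$. Put $\ell=\max_iv_{0,i}^{-1/2}$.

A *profile* is an array $s=(s_{t,i})$ of nonnegative guesses for the gradient norms. It defines
$$v_{t,i}(s)=v_{0,i}+\sum_{r\le t}s_{r,i}^2,\qquad \gamma_t(s)=\max_i\frac{s_{t,i}^2}{v_{0,i}},\qquad \gamma(s)=\sum_t\gamma_t(s).$$
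Let $Q_t$ multiply block $i$ by $Q_{t,i}=v_{t,i}(s)^{-1/2}$, and let $y(s)$ be the path
$$y_{t+1}=y_t-Q_t\nabla f_t(y_t).\tag{2}$$
Let $w$ be the exact AdaGrad run through the window, with profile $s^*_{t,i}=\|\nabla f_t(w_t)_i\|$. Then $w=y(s^*)$. Norms of arrays are Euclidean.

Set $c_1=1$, $c_{t+1}=c_t\min_iQ_{t+1,i}/Q_{t,i}$ and $Q_{n+1}=Q_n$. If $\gamma(s)\le1$, then $1\ge c_t\ge e^{-1/2}>1/2$. The norms $\|u\|_t^2=c_t\langle u,Q_t^{-1}u\rangle$ are nonincreasing in $t$. Hence, for all $u$ and $a$,
$$\|u-Q_ta\|_{t+1}^2\le\|u\|_t^2-c_t\big(2\langle a,u\rangle-\ell\|a\|^2\big).\tag{3}$$

**Lemma 1.** *Suppose $\gamma(s)\le1$, $u_1=0$, $u_{t+1}=u_t-Q_ta_t+r_t$, and $\langle a_t,u_t\rangle\ge\|a_t\|^2-b_t\|a_t\|$. Then $\|a\|\le3\|b\|+2\sum_t\|r_t\|_t$.*

*Proof.* We have $c_t(2\langle a_t,u_t\rangle-\ell\|a_t\|^2)\ge\frac14\|a_t\|^2-2b_t^2$. Define
$$Y_t^2=\|u_t\|_t^2+\tfrac14\sum_{j<t}\|a_j\|^2+2\sum_{j\ge t}b_j^2.$$
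By (3) and the triangle inequality, $Y_{t+1}\le Y_t+\|r_t\|_t$. Finally, $Y_1=\sqrt2\|b\|$ and $Y_{n+1}\ge\|a\|/2$. ∎

**Proposition 1.** *Suppose $\gamma(s),\gamma(s^*)\le\gamma\le1$, and let $a_t=\nabla f_t(y_t(s))-\nabla f_t(w_t)$. Then*
$$\|a\|\le3\gamma\sqrt{n\ell}\,\|s-s^*\|.\tag{4}$$
*If also $\|(w_t-w_1)_i\|\le D$ for all $i$ and $t\le n$, then*
$$\|a\|\le10D\sqrt\gamma\,(1+\ell\sqrt n)\,\|s-s^*\|.\tag{5}$$

*Proof.* Let $\Delta_i^2=\sum_t(s_{t,i}-s^*_{t,i})^2$ and $\Delta=\|s-s^*\|$. Stars denote quantities defined by $s^*$. Cauchy–Schwarz gives $|v_{t,i}-v^*_{t,i}|\le2\Delta_i\sqrt{\gamma v_{0,i}}$. The relative step-size error $\theta_t=I-Q_tP_t^{-1}$ therefore satisfies
$$|\theta_{t,i}|\le\frac{|v_{t,i}-v^*_{t,i}|}{2v_{0,i}}\le\Delta_i\sqrt{\gamma/v_{0,i}}.\tag{6}$$
The difference $e_t=y_t-w_t$ obeys
$$e_{t+1}=e_t-Q_ta_t+\theta_tP_tg_t.\tag{7}$$
Convexity and smoothness give $\langle a_t,e_t\rangle\ge\|a_t\|^2$. We also use $\|r\|_t^2\le\sqrt2\sum_i\sqrt{v_{0,i}}\|r_i\|^2$.

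For (4), apply Lemma 1 with $u=e$, $b=0$ and $r_t=\theta_tP_tg_t$. By (6), $\|r_t\|_t^2\le\sqrt2\,\ell\gamma\gamma^*_t\Delta^2$. Now use $\sum_t\sqrt{\gamma_t^*}\le\sqrt{n\gamma}$.

For (5), we sum by parts, so that displacement takes the place of path length. Put $\theta_0=0$ and $u_t=e_t+\theta_{t-1}(w_t-w_1)$. Since $P_tg_t=w_t-w_{t+1}$, Lemma 1 applies with
$$r_t=(\theta_t-\theta_{t-1})(w_t-w_1),\qquad b_t=\|\theta_{t-1}(w_t-w_1)\|\le D\ell\sqrt\gamma\,\Delta.$$
Because $1-\theta_{t,i}=\exp(\frac12\log v^*_{t,i}-\frac12\log v_{t,i})\le\sqrt2$,
$$|\theta_{t,i}-\theta_{t-1,i}|\le\Big|\frac{s_{t,i}^2}{v_{t-1,i}}-\frac{(s^*_{t,i})^2}{v^*_{t-1,i}}\Big|\le\frac{(\sqrt{\gamma_t}+\sqrt{\gamma_t^*})\,|s_{t,i}-s^*_{t,i}|+2\gamma_t^*\sqrt\gamma\,\Delta_i}{\sqrt{v_{0,i}}}.$$
Taking norms and applying Cauchy–Schwarz over $t$ gives
$$\sum_t\|r_t\|_t\le2^{1/4}D\sqrt\ell\,(2\sqrt\gamma+2\gamma^{3/2})\Delta\le5D\sqrt\gamma\,\Delta.$$
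Lemma 1 now yields (5). ∎

## 5 Variance-Reduced Sweeps

We next compute the path (2) for a given schedule. Starting from an anchor path $x^0$, we make $K=2^H$ sweeps through the window. Each sweep evaluates few gradients serially, and different sweeps can overlap. Let $\nu(k)$ be the largest $i$ such that $2^i$ divides $k$.

> **Algorithm 1: one epoch of sweeps**
>
> Set $\lambda=K/(H+1)$ and $p_i=\min\{1,2^{i+1}\ell/\lambda\}$. For each $t$ and $0\le i<H$, let $\xi_{t,i}$ equal $1/p_i$ with probability $p_i$, and $0$ otherwise. Draw $\xi_t$ in the same way using $p_0$. All draws are independent.
>
> Set $\bar g_t^0=\nabla f_t(x_t^0)$. For $k=1,\dots,K$, put $z_1^k=y_1$ and $k'=k-2^{\nu(k)}$, and for $t=1,\dots,n$ define
> $$x_t^k=\frac{z_t^k+(k-1)x_t^{k-1}+\lambda\sum_{i=0}^{\nu(k)}x_t^{k-2^i}}{k+\lambda(\nu(k)+1)},$$
> $$\hat g_t^k=\bar g_t^{k-1}+\xi_t\big(\nabla f_t(x_t^k)-\nabla f_t(x_t^{k-1})\big),\qquad z_{t+1}^k=z_t^k-Q_t\hat g_t^k,$$
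> $$\bar g_t^k=\bar g_t^{k'}+\xi_{t,\nu(k)}\big(\nabla f_t(x_t^k)-\nabla f_t(x_t^{k'})\big)\qquad(k<K).$$
> Return $x^K$ as the next anchor.

We start from the constant anchor $y_1$ and repeat this epoch. With final anchor $x$, we output $\hat y_t=y_1-\sum_{r<t}Q_r\nabla f_r(x_r)$. The procedure is *causal*: $\hat y_t$ depends only on the random draws and on $(f_r,Q_r)$ for $r<t$.

**Proposition 2.** *An epoch can be implemented in $\tilde O(K)$ rounds and expected time*
$$\tilde O\big((n+K^2)/m+n\ell/K+K\big).$$
*If $\gamma(s)\le1$, then after $j$ epochs*
$$\mathbb E\max_{t\le n+1}\|\hat y_t-y_t\|^2\le4n^4\,2^{-j}\max_t\|\nabla f_t(y_1)\|^2.$$

The proof is in Appendix A. By causality, the error bound also holds on any prefix on which $\gamma(s)\le1$. By Markov's inequality, $\tilde O(1)$ epochs give any inverse-polynomial error and failure probability.

## 6 Parallel AdaGrad

For a run, let $\ell_t=\max_iv_{t-1,i}^{-1/2}$. Let $T,V,\Gamma,D\ge1$, with $T\le N$, be such that every $\delta$-run satisfies
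$$\sum_t\ell_t\le T,\qquad\sum_t\ell_t^2\le V,\qquad\sum_t\max_i\frac{\|g_{t,i}\|^2}{v_{t,i}}\le\Gamma,\qquad\max_{t,r,i}\|(x_t-x_r)_i\|\le D.\tag{8}$$
Define
$$\Lambda=\min\big\{\Gamma+\Gamma^{2/3}T^{1/3},\ \ D^2\Gamma+D\sqrt{\Gamma V}\big\}.$$
Set $W=C\Lambda$ for a large absolute constant $C$, and $\gamma=\Gamma/W$.

Two difficulties remain. An inaccurate profile may grow too quickly for Proposition 1, so we clip it. We also do not know where a window should end, so we decide this after computing it.

> **Algorithm 2: Parallel AdaGrad**
>
> Repeat until $N$ steps have been produced.
>
> 1. Open a window at the current point and accumulators. Its length $n$ is the minimum of $\lceil N/W\rceil$, $\lceil T/(W\ell)\rceil$, $\lceil V/(W\ell^2)\rceil$ and the number of remaining steps.
> 2. Set $s^0=0$ and $A_j=2^{-j}(\sum_iv_{0,i})^{1/2}$. Let $E$ be least with $6N^{3/2}A_E\le\min\{\delta,\sqrt\gamma\}$.
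> 3. For $j=0,\dots,E$:
>    - Compute $\hat y$ within $A_E/(12N)$ of $y(s^j)$ at every step. Set $\hat s_{t,i}=\|\nabla f_t(\hat y_t)_i\|$.
>    - For each $t$, choose $\kappa_t\ge0$ minimizing $\sum_i(\hat s_{t,i}-\kappa_t\sqrt{v_{0,i}})_+^2+(A_j/6)^2\kappa_t^2/\gamma$.
>    - Set $s^{j+1}_{t,i}=\min\{\hat s_{t,i},\kappa_t\sqrt{v_{0,i}}\}$.
> 4. Let $b$ be the first $t$ with $\sum_{r\le t}\gamma_r(\hat s)>\gamma/4$, or $n$ if there is none. Keep $\hat y_1,\dots,\hat y_b$, compute their accumulators, and perform step $b$ of (1) exactly.

Each $\kappa_t$ is found by sorting $B$ numbers.

**Proposition 3.** *With probability at least $1-1/N$, Algorithm 2 returns a $\delta$-run after $O(W)$ windows.*

*Proof.* Give each call to the sweeps a small enough inverse-polynomial failure probability, and assume that none fails. Fix a window. Let $n^*\le n$ be the length of the longest prefix on which $\gamma(s^*)\le\gamma$. Step 3 is causal, so we may restrict it to this prefix.

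*Contraction.* We have $n\ell\le T/W+1$ and $n\ell^2\le V/W+1$. The output so far, followed by exact AdaGrad steps, is a $\delta$-run, so the bound $D$ applies to $w$. For large $C$, therefore, $2\gamma\le1$, and one of the coefficients in (4) and (5), with $2\gamma$ in place of $\gamma$, is at most $1/12$.

We claim that $\gamma(s^j)\le2\gamma$ and $\|s^j-s^*\|\le A_j$. This holds for $j=0$. If it holds for $j$, then Proposition 1 and the accuracy of $\hat y$ give $\|\hat s-s^*\|\le\alpha:=A_j/6$. Comparing $\kappa_t$ with $\sqrt{\gamma_t(s^*)}$ and summing over $t$,
$$\|\hat s-s^{j+1}\|^2+\frac{\alpha^2}\gamma\,\gamma(s^{j+1})\le\|\hat s-s^*\|^2+\frac{\alpha^2}\gamma\,\gamma(s^*)\le2\alpha^2.$$
Thus $\gamma(s^{j+1})\le2\gamma$ and $\|s^{j+1}-s^*\|\le(1+\sqrt2)\alpha\le A_{j+1}$.

*Correctness.* Summing (7) and using (6), the final path satisfies $\|\hat y_t-w_t\|\le\varepsilon:=2NA_E$ for $t\le n^*+1$. The vector $P_tg_t$ is a 1-Lipschitz function of $(g_1,\dots,g_t)$, because $x\mapsto x/\sqrt{v+\|x\|^2}$ is 1-Lipschitz for $v\ge1$. So each of the first $n^*$ steps of $\hat y$ has residual at most $(2+\sqrt N)\varepsilon\le\delta$.

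If $n^*<n$, then $\gamma(s^*)>\gamma$ on the first $n^*+1$ steps. Since $\sqrt{\gamma(\cdot)}$ is 1-Lipschitz and $\sqrt N\varepsilon<\sqrt\gamma/2$, we have $\gamma(\hat s)>\gamma/4$ there. Hence $b\le n^*+1$, and every kept step is valid.

*Number of windows.* Before step $b$, every accumulator is at most twice its value at the start of the window. Consequently, for $t\le b$,
$$\max_i\|g_{t,i}\|^2/v_{t,i}\ge\tfrac13\min\{1,\gamma_t(\hat s)\},\qquad\ell_t\ge\ell/\sqrt2.$$
A window that crosses the threshold uses at least $\gamma/12$ of the budget $\Gamma$. Any other window is the last one, or uses at least a fraction $1/(2W)$ of $N$, $T$ or $V$. ∎

## 7 Computational Complexity

**Theorem 1.** *Assume (8), and let $R\ge\Lambda$. With probability at least $1-1/N$, a $\delta$-run can be computed in $\tilde O(R)$ rounds and expected time*
$$\tilde O\Big(\frac Nm+\frac{T\Lambda}R+\sqrt{T\Lambda}+\Lambda\Big).$$

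*Proof.* If $W>N$, run (1) serially. Otherwise run Algorithm 2, aborting if it exceeds $O(W)$ windows. Let $K$ be the largest power of two at most $\min\{R/\Lambda,\sqrt{T/W+1}\}$.

Each step of a $\delta$-run has length at most $\sqrt d+1$, so its gradients and accumulators are polynomially bounded. Each window therefore uses $\tilde O(1)$ epochs. Proposition 2 gives $\tilde O(WK)$ rounds and time $\tilde O(N/m+(T+W)/K+WK)$. Substitute the value of $K$. ∎

The algorithm need not know $L,T,V,\Gamma$ or $D$. Each has $O(\log N)$ relevant dyadic values. We can interleave all guesses and return the first output that passes the residual check.

The following theorem settles the worst case.

**Theorem 2.** *A $\delta$-run can be computed with probability at least $2/3$, using $R$ rounds, in time*
$$\tilde O\Big(\frac Nm+\min\Big\{N,\ \frac{N^{4/3}B^{2/3}}R+N^{2/3}B^{1/3}\Big\}\Big).$$
*Conversely, there is an absolute constant $C$ with the following property. Let $v_0=1$, $\delta\le(2Nm)^{-C}$ and $d\ge(2Nm)^C$, and fix any partition into $B$ blocks. Consider any randomized $R$-round algorithm that accesses the losses through values and gradients, and returns the last point of a $\delta$-run with probability at least $2/3$. It needs the displayed time, up to powers of $\log(2Nm)$, even if only oracle calls are charged.*

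*Proof of the upper bound.* We have $\sum_t\|g_{t,i}\|^2/v_{t,i}\le\log(v_{N,i}/v_0)$. So (8) holds with $T=V=N$, $D=2N$ and $\Gamma=\tilde O(B)$. For $B\le N$ this gives $\Lambda=\tilde O(N^{1/3}B^{2/3})$. Apply Theorem 1, with $R$ reduced by a polylogarithmic factor, and truncate the running time using Markov's inequality. If the reduced $R$ is below $\Lambda$, or $B>N$, run serially. ∎

The lower bound is proved in Appendix B. Its instances spend the growth of the accumulators on amplification. Persistent noise and bounded iterates prevent this.

**Theorem 3.** *Let $\delta\le1/N$, and assume one of the following.*

*(a) The partition is arbitrary, and every $\delta$-run has $\|g_{t,i}\|\le G$, $v_{t,i}\ge\sigma^2t$, and diameter at most $D$ in each block.*

*(b) $B=1$, the losses are i.i.d. and $G$-Lipschitz, their mean has a minimizer $w_\star$, and $\mathbb E\|\nabla f(w)\|^2\ge\sigma^2$ for all $w$.*

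*Then for every $R\ge1$, a $\delta$-run can be computed with probability $1-O(1/N)$ in $\tilde O(R)$ rounds and expected time*
$$\tilde O\big(N/m+\sqrt N/R+N^{1/4}\big).$$
*The constants depend on $G$, on $\sigma>0$, and on $D$ or $\|w_1-w_\star\|$.*

*Proof.* In case (a), $T=O(\sqrt N)$ and $V,\Gamma=O(\log N)$. Hence $\Lambda=O(\log N)$ and Theorem 1 applies. Appendix C establishes the corresponding bounds in case (b). ∎

In particular, $\tilde O(1)$ rounds give a linear speedup for $m\le\sqrt N$. With $\tilde O(m/\sqrt N)$ rounds, the linear speedup extends to $m\le N^{3/4}$.

## 8 Conclusion

Step-size feedback determines the parallel cost of AdaGrad. In the worst case, a more than polylogarithmic speedup requires about $N^{1/3}B^{2/3}$ rounds, and none is possible when $B\ge N$. For noisy, bounded runs, the time and round bounds of [4] can be achieved while reproducing the serial method itself.

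Unlike [4], our algorithm revisits data and stores $\tilde O(N/m)$ vectors per machine. We treat updates without projection, and we control the residual of each step rather than the distance to the infinite-precision run. Projections, Adam and parameter-free learners remain open.

# Supplementary Material

## A Proof of Proposition 2

### A.1 Convergence

Let $h_t(x)=f_t(x)-f_t(y_t)-\langle\nabla f_t(y_t),x-y_t\rangle$ and $\Psi(x)=\sum_tc_th_t(x_t)$. We show that an epoch halves $\mathbb E\Psi$.

Fix $t$, drop it from the notation, and condition on the anchor and all draws at earlier indices. This determines every $z^k$ and $x^k$. Put
$$a^k=\nabla h(x^k),\qquad S_i=\sum_{1\le k\le K,\ 2^i\mid k}\|a^k-a^{k-2^i}\|^2.$$
Convexity and smoothness give, for every $x$,
$$\langle a^k,x^k-x\rangle\ge h(x^k)-h(x)+\tfrac12\|a^k-\nabla h(x)\|^2.$$
Apply this to each term of the identity
$$z^k-y=(x^k-y)+(k-1)(x^k-x^{k-1})+\lambda\sum_{i\le\nu(k)}(x^k-x^{k-2^i}).$$
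Summed over $k$, the function values from the first two terms telescope to $Kh(x^K)$. For each $i\le H$, those from the last term telescope to $\lambda(h(x^K)-h(x^0))$. Therefore
$$\sum_k\langle a^k,z^k-y\rangle\ge2Kh(x^K)-Kh(x^0)+\tfrac12\sum_k\|a^k\|^2+\tfrac\lambda2\sum_iS_i.\tag{9}$$

Unroll $\bar g^{k-1}$ along the binary expansion of $k-1$. Its multipliers are distinct, hence independent, and $\hat g^k$ is unbiased for $\nabla f(x^k)$. The difference introduced at sweep $j$ appears for exactly $2^{\nu(j)}$ values of $k$. So
$$\ell\sum_k\operatorname{Var}(\hat g^k)\le\ell(p_0^{-1}-1)S_0+\ell\sum_{i<H}2^i(p_i^{-1}-1)S_i\le\lambda\sum_iS_i.\tag{10}$$
Apply (3) with $u=z^k_t-y_t$ and $a=\hat g_t^k-\nabla f_t(y_t)$. By (9) and (10),
$$\sum_k\mathbb E\big[\|z^k_{t+1}-y_{t+1}\|_{t+1}^2-\|z^k_t-y_t\|_t^2\big]\le2Kc_t\,\mathbb E\big[h_t(x_t^0)-2h_t(x_t^K)\big].$$
The left side has a nonnegative sum over $t$. Thus $\mathbb E\Psi(x^K)\le\frac12\mathbb E\Psi(x^0)$.

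By (3), $\|y_{t+1}-y_1\|_{t+1}\le\|y_t-y_1\|_t+\|\nabla f_t(y_1)\|$. The constant anchor therefore has $\Psi\le n^3\max_t\|\nabla f_t(y_1)\|^2$. Finally,
$$\max_t\|\hat y_t-y_t\|^2\le n\sum_t\|\nabla h_t(x_t)\|^2\le4n\Psi(x),$$
which proves the error bound.

### A.2 Implementation

We cannot afford to form all $nK$ points, so we form them on demand. Translate so that $y_1=0$. Call the terms containing $\xi_t$ and $\xi_{t,\nu(k)}$, multiplied by $Q_t$, the *serial* and *batch corrections* at $(t,k)$. The expected number with a nonzero multiplier is at most
$$nKp_0+n\sum_{i<H}K2^{-i-1}p_i=\tilde O(n).$$

Let $Y_t^k=\sum_{r<t}Q_r\bar g_r^k$, with $\bar g^K=\bar g^0$. Let $\sigma_t^k$ list $x_t^j$ and $Y_t^j$ for $j=2^i\lfloor k/2^i\rfloor$, $0\le i\le H$. The point $z_t^k$ equals $-Y_t^{k-1}$ minus the earlier serial corrections of sweep $k$. Hence
$$\sigma_t^k=M_k\sigma_t^{k-1}+\sum_{r<t}\chi_r^k=M_k\cdots M_1\sigma_t^0+\sum_{r<t,\ j\le k}M_k\cdots M_{j+1}\chi_r^j.$$
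Here $M_k$ is a scalar matrix of order $2H+2$, independent of $t$, and $\chi_r^k$ is a fixed linear image of the corrections at $(r,k)$.

Compute all $\sigma_t^0$ by a prefix sum, and precompute the products of the $M_k$ over dyadic intervals. For dyadic intervals $I,J$, store the sum
$$\sum_{r\in I,\ j\in J}M_{\max J}\cdots M_{j+1}\chi_r^j$$
over the corrections found so far, omitting empty sums. Each correction enters $\tilde O(1)$ sums, and each $\sigma_t^k$ is assembled from $\tilde O(1)$ of them. A batch of $q$ corrections is inserted by parallel sorting and summation, in $\tilde O(1)$ rounds and time $\tilde O(1+q/m)$.

Let $\mathcal S=\{t:\xi_t\ne0\}$, so that $\mathbb E|\mathcal S|=\tilde O(n\ell/K)$. Cut the window into $K$ intervals, each with at most $\lceil|\mathcal S|/K\rceil$ elements of $\mathcal S$. Process sweep $k$ on interval $b$ in phase $b+k$. Everything it needs from other sweeps and intervals is then already stored. One machine computes its serial corrections in order, keeping their running sum locally. These are inserted, and the batch corrections are then computed in parallel and inserted.

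There are fewer than $2K$ phases. Their serial parts take total time $\tilde O(K\lceil K/m\rceil\lceil|\mathcal S|/K\rceil)$. Everything else, including forming $x^K$, takes expected time $\tilde O(n/m+K)$. ∎

## B Proof of the Lower Bound in Theorem 2

For the term $N/m$, let one loss at a uniformly random index be linear, with one of four well-separated signed coordinate vectors as its random slope. Let all other losses be zero. With $N/10$ queries, the success probability is at most $1/10+1/4$.

For the other term, write $\mathsf L=\log(2Nm)$ and $\Lambda_B=\min\{N,N^{1/3}B^{2/3}\}$. Below, $c$ denotes small absolute constants.

**Lemma 2.** *Let $Z,J,q$ be positive integers with $Z\le c\Lambda_B/\mathsf L^3$ and $ZJ^2q\le cN$. An algorithm with at most $Nm$ queries, at most $q$ per machine per round, and at most $ZJ/(4\log_2m+12)$ rounds has success probability below $1/2$ on some instance.*

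To deduce the theorem, take an algorithm with $R$ rounds and time $\tau\le N$. Merging rounds without queries, we may assume $R\le\tau$. Split it into at most $2R$ rounds with $q=\lceil\tau/R\rceil$. Set
$$R'=\lceil8R(\log_2m+3)\rceil,\qquad Z=\min\{R',\lfloor c\Lambda_B/\mathsf L^3\rfloor\},\qquad J=\lceil R'/Z\rceil.$$
If $Z=0$, then $N$ is polylogarithmic in $Nm$ and there is nothing to prove. Otherwise Lemma 2 forces $ZJ^2q>cN$, so $\tau=\tilde\Omega(N\min\{1,\Lambda_B/R\})$. Since $R\le\tau$, also $\tau=\tilde\Omega(\sqrt{N\Lambda_B})$. It remains to prove Lemma 2.

### B.1 Linearization

Choose a coordinate vector $e_i$, called a *register*, in each of $\min\{B,N\}$ blocks. Choose a coordinate subspace $U$ of dimension $d_0=(2Nm)^{O(1)}$, fixed below, that contains no register. We require $U$ to lie either within one block or within blocks without registers. This is possible for large $d$: either $B\ge N+d_0$, or some block has more than $d_0$ coordinates.

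The losses have the form
$$f_t(w)=\alpha_t\langle e_{i(t)},w\rangle+\varphi_t(w-\bar w_t),$$
with $\varphi_t$ convex and 1-smooth. Here $(\bar w,\bar v,\bar P)$ is the exact run on the linear terms alone. It is public, and we will keep $\bar v_{t,i}\le4$. Thus its step sizes lie in $[1/2,1]$, and $\bar P_t$ is scalar on $U$.

For a $\delta$-run, put $X_t=x_t-\bar w_t$, $\omega_t=v_t-\bar v_t$ and $a=\nabla\varphi_t(X_t)$. Taylor expansion gives, with $i=i(t)$,
$$\omega_{t,i}=\omega_{t-1,i}+2\alpha_t\langle a,e_i\rangle,\qquad X_{t+1}=X_t-\bar P_ta+\tfrac12\alpha_t\bar P_{t,i}^3\,\omega_{t,i}\,e_i,\tag{11}$$
with the other entries of $\omega$ unchanged. When $\|a\|,\|\omega_{t-1}\|\le1$, the error in (11) is at most $\delta+O(\|a\|^2+\|\omega_{t-1}\|^2)$, with an absolute constant. We design three components for the system (11), at a small scale $r$.

### B.2 Components

**Amplifying and erasing.** Let $y=\langle X,e_i\rangle$ and $z=n^{1/4}\omega_i$, for an integer $n$ chosen below. A *cycle* has $n+1$ steps.

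Its first step uses $\varphi_t=y^2/(4\bar P_{t,i})$ and the slope for which $\alpha_t/\bar P_{t,i}=n^{-1/4}$. This replaces $z$ by $z+y$, and $y$ by $y/2$ plus a multiple of the new $z$. The other $n$ steps have $\varphi_t=0$ and a common slope $\alpha$. They add to $y$ a multiple of $z$ whose coefficient has the sign of $\alpha$ and magnitude at least $n^{3/4}|\alpha|/16$.

By continuity, for any $|\beta|\le3/2$, some $|\alpha|\le40n^{-3/4}$ makes the cycle act on $(y,z)$ as
$$M_\beta=\begin{pmatrix}\frac12+\beta&\beta\\1&1\end{pmatrix}.$$
A cycle adds $O(n^{-1/2})$ to $\bar v_i$, and any part of a cycle acts with norm $O(1)$. Starting from $(y,0)$, $k$ cycles with $\beta=1$ multiply $y$ by at least $(3/2)^k$, and $\|M_1^k\|\le3^k$. Cycles with $\beta=-3/2$ erase both coordinates, because $M_{-3/2}^2=-I/2$.

**Gates.** Fix a smooth function $\zeta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The gate with center $x^\circ$, radius $\rho$ and output $b$, where $\|b\|\le1$, is
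$$\varphi(X)=\tfrac14\|X\|^2-c_0\rho\,\langle b,X-x^\circ\rangle\,\zeta(\|X-x^\circ\|/\rho).$$
For a small absolute $c_0$, it is convex and 1-smooth. Within distance $\rho/2$ of the center, its gradient is $X/2-c_0\rho b$. Outside its ball, it equals its *public version* $\|X\|^2/4$.

**Rotations.** For a unit vector $a\in U$, let $\mathcal C$ be the convex hull of $ra$ and the ball of radius $r^3$ about $0$. With $\bar P$ the public step size on $U$, use
$$\varphi(X)=\frac1{2\bar P}\max_{p\in\mathcal C}\big(\langle p,X\rangle-\tfrac12\|p\|^2\big),\qquad\nabla\varphi=\frac{\operatorname{Proj}_{\mathcal C}}{2\bar P}.$$
Its public version uses the ball alone. By the optimality condition for projection, the two versions have the same value and gradient whenever $\langle a,X\rangle\le r^2\|X\|$.

The set $\mathcal C$ contains the segment $\mathcal C_0=[0,ra]$ and lies within $r^3$ of it. Hence
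$$\|\operatorname{Proj}_{\mathcal C}X-\operatorname{Proj}_{\mathcal C_0}X\|^2\le\operatorname{dist}(X,\mathcal C_0)^2-\operatorname{dist}(X,\mathcal C)^2\le2r^3\|X\|.\tag{12}$$
The *ideal system* is (11) with $\mathcal C_0$ in place of $\mathcal C$, and with public rotation losses replaced by zero. In it, a rotation step is nonexpansive. It maps $X$ to $X-\frac12\langle a,X\rangle a$ when $0\le\langle a,X\rangle\le r$.

Let $X\in U$ with $0<\|X\|\le r$. Let $X'$ be $X$ rotated within $U$ by an angle $0<\psi\le1/4$ and scaled by
$$\varrho=\tfrac14\big(3\cos\psi+\sqrt{9\cos^2\psi-8}\big)\in[1-3\psi^2,1].$$
Since $2\varrho^2-3\varrho\cos\psi+1=0$, we have $\langle X-X',X\rangle=2\|X-X'\|^2$. So the step with $a$ along $X-X'$ maps $X$ to $X'$.

Take $\psi=\pi/(32J)$. Then $16J$ steps make a right-angle turn, and $J$ turns retain at least half the norm. We place each such *active* step at an independent uniform position in a slot of $2q$ steps. The rest of the slot holds public rotation losses.

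### B.3 The instance

Let $k=O(\mathsf L)$ be large enough that $c_0^2(3/2)^k\ge10^4Nm$. Let $\Pi$ be a large constant times $N3^k$. Put $r=\Pi^{-10}$ and $d_0=\lceil r^{-5}\rceil$, and assume $\delta\le r^2$.

There are $Z$ segments, assigned evenly to the registers. Each has a *password* $p$, uniform on $[0,1]$, and vectors $u_0,\dots,u_J$. The passwords are independent, and all the vectors together form an independent uniformly random orthonormal system in $U$. A segment with register $e_i$ does the following.

1. **Unlock.** Apply a gate with radius $r$ and output $u_0$. Its center is the target of the previous segment, or $0$ in the first segment.
2. **Erase** the previous segment's register and accumulator deviation, using $O(\mathsf L)$ cycles.
3. **Rotate** the signal through $u_0,u_1,\dots,u_J$. Its ideal final value is $r'u_J$, for a public $r'\in[c_0r/4,r]$.
4. **Write.** Apply a gate with center $r'u_J$, radius $r'/2$ and output $pe_i$.
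5. **Clear** $U$, using $O(\mathsf L)$ losses $\frac12\|\operatorname{Proj}_UX\|^2$.
6. **Amplify** for $k$ cycles. The ideal result, called the *target*, is $Apr\,e_i$ for a public $A\ge200Nm$.

The last segment stops after item 3, and all remaining losses are zero. Items 2 and 5 are long enough to reduce a vector of norm $\Pi r$ to norm $r^2$.

Take $n=\lfloor c'N/(Z\mathsf L)\rfloor$ for a small constant $c'$. The total length is $O(ZJ^2q+Zn\mathsf L)\le N$. Each public accumulator grows by $O(\lceil Z/B\rceil\mathsf L/\sqrt n)$. The assumption on $Z$ makes this at most $3$, as required.

We now show that *every* $\delta$-run follows this program. While $\|(X,\omega)\|\le\Pi r$, (11) and (12) show that each step differs from the ideal one by at most $\Pi^3r^2$. The invariant is that, after item 2, the state is within $\Pi^5r^2$ of its intended value: the signal along $u_0$, and zero elsewhere.

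Given the invariant, items 3–5 are nonexpansive near the intended path. Item 6, or any part of it, has Lipschitz constant $O(n^{1/4}3^k)\le\Pi$. So the state stays within $\Pi^7r^2=r/\Pi^3$ of the intended path. It therefore keeps norm at most $\Pi r$ and lands in the inner half of each of the next two gates.

There the output of a gate is constant, so the amplified error does not enter the new signal. Item 5 has cleared the old signal, and item 2 erases the amplified block. What remains consists of residues of total size $O(Zr^2)$, and at most $N$ single-step errors, each magnified by $O(n^{1/4})$. Their sum is at most $\Pi^5r^2$. This restores the invariant, and also establishes it in the first segment.

In particular, every $\delta$-run satisfies $\langle X_{N+1},u_J\rangle>\|X_{N+1}\|/2$ for the last segment's $u_J$.

### B.4 Rate of discovery

Number the right-angle turns $1,\dots,ZJ$, and call them *stages*. A stage owns its rotation losses and its destination vector. The last stage of a segment also owns the password, the next segment's $u_0$, and the two gates that follow. The first gate and the first $u_0$ belong to stage $0$.

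Run the algorithm against a modified oracle. Each machine has a *level*, initially $0$. After each round, all levels are raised to their maximum. At level $b$:

- Losses of stages at most $b$ are answered truthfully.
- An active rotation loss of stage $b+1$ is answered truthfully, and the machine's level increases by one.
- Every other loss is answered using its public version.

The event that a given query is made at level $b$, and the query itself, are determined by the algorithm's coins, the active positions, and the vectors and passwords of stages at most $b$. Conditionally on these, each later password is uniform, and each later vector is uniform on the unit sphere of a subspace of dimension at least $d_0-N$.

Write $X$ for the query point minus $\bar w_t$. A later vector $u$ has $|\langle u,X\rangle|>r^2\|X\|/2$ with probability at most $2e^{-(d_0-N)r^4/8}$. If this happens for neither vector of a later turn, its rotation losses agree with their public versions at $X$. Likewise, $X$ can enter a write gate only if it happens for that gate's $u_J$. The query enters a later unlock gate with probability at most $2/A$.

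Take a union bound over the queries and the output. With probability at least $9/10$, the modified and true oracles agree throughout, and the output is incorrect unless the final level is $ZJ$.

Suppose a round starts at level $b$. The active positions of stages beyond $b+1$ have not yet influenced any answer. A machine's first hit in such a stage requires guessing a position in a slot of length $2q$. With at most $q$ queries, this has conditional probability at most $1/2$. Thus some machine gains at least $1+j$ levels with probability at most $m2^{-j}$, and the expected gain in a round is at most $\log_2m+3$.

By Markov's inequality, level $ZJ$ is reached with probability at most $1/4$. The average success probability is therefore at most $1/4+1/10<1/2$. ∎

## C Proof of Theorem 3(b)

Call a $\delta$-run *adapted* if $x_t$ depends only on $f_1,\dots,f_{t-1}$ and independent randomness. We show that each adapted run satisfies (8), with probability $1-O(N^{-2})$, for $T=O(\sqrt N)$ and $V,\Gamma,D=O(\log N)$.

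We may take $\Gamma=1+\log(1+NG^2)$. By Azuma's inequality, with the required probability, $v_t\ge\sigma^2t/2$ for all $t\ge C\log N$. Together with $v_t\ge1$, this gives the bounds $T$ and $V$.

Let $F=\mathbb Ef$ and $\rho_t=\|x_t-w_\star\|$. Fix $\rho\ge\max\{1,\rho_1\}$, and stop when $\rho_t>\rho$ or $\sum_{j\le t}\ell_j^2>V$. Before stopping,
$$\rho_{t+1}^2\le\rho_t^2-2P_t\langle g_t,x_t-w_\star\rangle+P_t^2\|g_t\|^2+5\delta\rho.$$
Since $P_t=\ell_{t+1}$, replacing $P_t$ by the predictable value $\ell_t$ in the inner product costs at most $2G\rho$ in total. Convexity gives $\langle\nabla F(x_t),x_t-w_\star\rangle\ge0$. The remaining martingale has increments bounded by $4G\rho\ell_t$, and the squares of these bounds sum to at most $16G^2\rho^2V$. With the required probability, it stays below $O(\rho\log N)$. Hence
$$\rho_{t+1}^2\le\rho_1^2+\Gamma+O(\rho\log N)<\rho^2$$
for $\rho=C'\log N$. This gives the bound $D$.

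Proposition 3 uses (8) only for the returned run and for the exact continuation from the start of each window. There are at most $N+1$ such runs. Choose the number of epochs using $G$, so that Algorithm 2 is causal. Then these runs are adapted, provided that in the analysis we switch to exact steps at the first invalid step. A union bound shows that the proof of Theorem 1 applies with $\Lambda=\tilde O(1)$, except with probability $O(1/N)$. ∎
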